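# The Optimal Divergence for Private Query Release with a Public Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $D$ be a sensitive dataset of $n$ records, and let $Q$ be a public *prior* distribution over records. We ask how accurately $k$ statistical queries can be answered under differential privacy, as a function of the distance between the data and the prior. The standard upper bounds measure this distance by the Kullback–Leibler (KL) divergence, while the standard lower bounds involve only the size of the universe.

We determine the right measure for concentrated differential privacy. It is a weighted norm of the centered likelihood ratio. It is always $O(\sqrt{\mathrm{KL}})$, and it can give a polynomially smaller sample size. A single mechanism attains the resulting rate without knowing the distance, and we prove a matching lower bound for every law of the likelihood ratio. For pure differential privacy we show that no divergence smaller than KL is possible, and we improve the prior-dependent rate from $n^{-1/3}$ to $n^{-1/2}$ with no dependence on the universe. Together, these results give the minimax rate for data of bounded density under $(\varepsilon,\delta)$-privacy, for every $\delta\le n^{-2}$ including $\delta=0$.

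## 1. Introduction

In private query release we hold a dataset $D$ of $n$ records from a finite universe $\mathcal X$. We are given $k$ queries $q:\mathcal X\to[-1,1]$ and must publish their averages with small maximum error. Often we also know a distribution $Q$ that roughly describes the data, such as a model fitted to an earlier public release. With privacy parameter $\varepsilon$, write
$$\gamma=\frac{\ln k}{\varepsilon n}.$$

The usual way to exploit $Q$ is to start private multiplicative weights from it (Hardt and Rothblum, 2010; Hardt et al., 2012; Liu et al., 2021). If the data have the same query answers as a distribution $P$, the standard analysis gives error
$$O\Big(\sqrt{\gamma\sqrt{\mathrm{KL}(P,Q)}}\Big)\ \text{ under concentrated privacy},\qquad O\Big(\big(\gamma\,\mathrm{KL}(P,Q)\big)^{1/3}\Big)\ \text{ under pure privacy}.\tag{1}$$

With a uniform prior and worst-case data, KL becomes $\ln|\mathcal X|$, and the problem is well understood. The first rate is then optimal (Bun et al., 2014; Lyu and Talwar, 2024), and the second was recently improved to $\sqrt{\gamma\ln|\mathcal X|}$ (Fitzsimons, 2026). These results do not say what an informative prior is worth. To our knowledge, it has remained open whether KL is the right quantity in (1), and whether the square-root rate for pure privacy survives when $\ln|\mathcal X|$ is replaced by a distance to the prior. We answer both questions.

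**Our contributions.** Let $g^*$ be the decreasing rearrangement of $|dP/dQ-1|$ under $Q$, and put
$$Z_1(P,Q)=\int_0^1 g^*(u)\sqrt{\ln(e/u)}\,du .$$

Our first result (Theorem 2) is a mechanism with concentrated privacy and error $O(\sqrt{\gamma Z_1}+\gamma)$. It needs no information about $P$. We always have $Z_1=O(\sqrt{\mathrm{KL}})$. When the prior misses a small subpopulation, the sample size needed for error $\alpha$ can scale as $\alpha^{-1}$, where (1) gives $\alpha^{-3/2}$.

Our second result (Theorem 3) is a matching lower bound for *every* pair $(P,Q)$. Its hard instances are no farther from their prior than $P$ is from $Q$, in any divergence that obeys data processing. Hence $Z_1$ is, up to a constant, the smallest divergence that can replace $\sqrt{\mathrm{KL}}$ in (1). The lower bound also covers approximate and pure privacy.

Our third result (Theorem 4) is a purely private mechanism for independent samples. Its error is $O(\sqrt{\gamma\ell})$, where $\ell\ge1$ bounds the log-likelihood ratio in mean square. As a consequence, the minimax error under $(\varepsilon,\delta)$-privacy for populations with $dP/dQ\le e^\ell$ is
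$$\Theta\Big(\min\Big\{1,\ \sqrt{\gamma}\,\big(\ell\cdot\min\{\ell,\ln(1/\delta)\}\big)^{1/4}\Big\}\Big)$$
when there are many queries. In particular, for constant $\ell$ and $\varepsilon$, pure privacy attains the sampling rate $\sqrt{\ln k/n}$ on every universe.

## 2. Additional related work

**Query release with side information.** Liu et al. (2021) initialize multiplicative weights at public data, and Amin et al. (2022) treat the initialization as a prediction. Bassily et al. (2020) study public samples drawn from the private population itself. Distributions of bounded density relative to a known measure are studied by Haghtalab et al. (2020) and, for adaptive queries, by Huh (2026). Błasiok et al. (2019) seek optimality for each query set. We take the worst case over query sets and seek optimality for each likelihood ratio.

**Divergences smaller than KL.** Divergences that grow like $x\sqrt{\ln x}$ appear in regret bounds for experts (Negrea et al., 2021; Zhang et al., 2022) and in PAC-Bayes bounds (Kuzborskij et al., 2024). The quantity $Z_1$ is a homogeneous version of these. From the last two papers we use the pairing of the centered ratio $dP/dQ-1$ with a potential of the form $e^{x^2}$, and the comparison with $\sqrt{\mathrm{KL}\cdot\mathrm{TV}}$. We turn the potential into an update by backward induction, as in McMahan and Abernethy (2013).

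**Lower bounds and pure privacy.** Bun et al. (2014) combined fingerprinting with reconstruction attacks (Dinur and Nissim, 2003). Steinke and Ullman (2016) and Lyu and Talwar (2024) obtained the dependence on $\delta$. We follow this plan, using the fingerprinting identity of Bun et al. (2017). The new step is to embed many marginal problems of different dimensions into one prescribed likelihood ratio.

The worst-case square-root rate for pure privacy was asked for by Nikolov and Ullman (2021) and proved by Fitzsimons (2026); see also Zou (2026). Our pure mechanism samples from a clipped posterior, whose privacy is well known (McSherry and Talwar, 2007; Wang et al., 2015). We bound its error one query at a time and then repeat on the clipped records.

## 3. Definitions and preliminaries

The universe $\mathcal X$ is finite and $Q$ has full support. No constant depends on $|\mathcal X|$. We assume $k\ge3$ and $\varepsilon\in(0,1]$, and write $N=\varepsilon n$. The letters $c,C$ denote positive absolute constants, which we do not optimize.

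For a signed measure $\mu$, let $\mu(f)=\sum_x\mu(x)f(x)$, and let $\|\mu\|=\max_q|\mu(q)|$ over the $k$ queries. The *signed queries* are the $2k$ functions $\pm q$. We identify $D$ with its empirical distribution. The error of answers $(a_q)$ with respect to $\mu$ is $\max_q|a_q-\mu(q)|$. Final answers are clipped to $[-1,1]$.

For a function $f$, let $f^*$ be the non-increasing function on $(0,1)$ whose law is that of $|f|$ under $Q$. A pair $(P',Q')$ is a *post-processing* of $(P,Q)$ if one Markov kernel maps $P$ to $P'$ and $Q$ to $Q'$. A *divergence* is any nonnegative function of pairs that does not increase under post-processing.

### 3.1 Differential privacy

Two datasets are neighbors if they differ in one record. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\Pr(\mathcal M(D)\in E)\le e^\varepsilon\Pr(\mathcal M(D')\in E)+\delta$$
for all neighbors $D,D'$ and all events $E$. It is $\varepsilon$-DP, or *pure*, if $\delta=0$. It is $\rho$-zCDP, or *concentrated*, if the Rényi divergence of every order $a>1$ between these two output laws is at most $\rho a$.

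We use the following standard facts (Dwork and Roth, 2014; Bun and Steinke, 2016).

- **Basic mechanisms.** Adding Laplace noise of scale $\Delta/\varepsilon$ to a statistic of sensitivity $\Delta$ is $\varepsilon$-DP. Sampling $\theta$ with probability proportional to $\pi(\theta)e^{\lambda S(\theta)}$ is $2\lambda\Delta$-DP when $\pi$ is data-free and $S$ has sensitivity $\Delta$.
- **Composition and conversion.** The parameters of pure DP and of zCDP add under adaptive composition. Moreover, $\varepsilon$-DP implies $(\varepsilon^2/2)$-zCDP, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.
- **Group privacy.** Suppose two datasets differ in $j$ records. The KL divergence between the output laws is at most $\rho j^2$ under $\rho$-zCDP and at most $\varepsilon j$ under $\varepsilon$-DP. Under $(\varepsilon,\delta)$-DP, the defining inequality holds with parameters $(\varepsilon j,\ je^{\varepsilon j}\delta)$.

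We index the three notions by a number $L$:

| Notion | $L$ |
|---|---|
| $\varepsilon^2$-zCDP | $1$ |
| $(\varepsilon,\delta)$-DP with $0<\delta\le n^{-2}$ | $\ln(1/\delta)$ |
| $\varepsilon$-DP | $\infty$ |

## 4. The divergence $Z_L$

Let $g=dP/dQ-1$ and $\varphi_L(s)=\sqrt{s\min\{s,L\}}$. Define
$$Z_L(P,Q)=\int_0^1 g^*(u)\,\varphi_L(\ln(e/u))\,du .$$
At a finite sample size, it is cheaper to ignore mass that is very unlikely under $Q$ than to learn it. The exact rate therefore uses a capped weight:
$$I_L(\tau)=\int_0^1 g^*(u)\min\Big\{1,\frac{\varphi_L(\ln(e/u))}{\tau}\Big\}du,\qquad R_L(P,Q;\gamma)=\inf_{\tau>0}\{\gamma\tau+I_L(\tau)\}.$$

The following properties are proved in Appendix C.1. Here $\mathrm{TV}=Q(|g|)/2$.

**Proposition 1.**

1. Both $Z_L$ and $R_L(\cdot,\cdot\,;\gamma)$ are divergences.
2. $R_L\le2\min\{\mathrm{TV},\sqrt{\gamma Z_L}\}$. If $P\ne Q$, then $R_L/(2\sqrt{\gamma Z_L})\to1$ as $\gamma\to0$.
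3. $Z_1^2\le14\min\{\mathrm{KL},\mathrm{TV}\}(1+\mathrm{KL})\le28\,\mathrm{KL}$, whereas $Z_\infty\ge\mathrm{KL}/2$.

### 4.1 Advantage over KL when the prior misses a subpopulation

Let $P=(1-p)Q+p\,Q(\cdot\mid A)$, where $Q(A)=e^{-d}$ and $d\ge2\ln(e/p)$. Then $g=p(e^d\mathbf 1_A-1)$, so
$$Z_1=\Theta(p\sqrt d),\qquad \mathrm{KL}=\Theta(pd).$$
Consider data with the query answers of $P$ and a target error $\alpha\le p$. The first bound in (1) asks for $n$ of order $\sqrt{pd}\,\ln k/(\varepsilon\alpha^2)$. Theorem 2 needs only $n$ of order $p\sqrt d\,\ln k/(\varepsilon\alpha^2)$. When $p$ is a constant multiple of $\alpha$, this saves a factor of order $\alpha^{-1/2}$.

## 5. Main results

The upper bound for concentrated privacy holds for each fixed dataset. It is proved in Section 7.

**Theorem 2 (Concentrated privacy).** *For every prior $Q$ and every set of $k$ queries, there is an $\varepsilon^2$-zCDP mechanism with the following guarantee. For every $D$, with probability at least $1-1/k$, its error with respect to $D$ is at most*
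$$27\inf_P\big\{\|D-P\|+R_1(P,Q;\gamma)\big\}+243\gamma .$$

The distribution $P$ only has to reproduce the query answers. If $D\sim P^n$, then $\mathbb E\|D-P\|\le\sqrt{2\ln(2k)/n}$, so the bound applies with the divergence of the population.

The next theorem, proved in Appendix A, shows that $R_1$ cannot be improved at any pair $(P,Q)$ for which it dominates the additive term $\gamma$.

**Theorem 3 (Lower bound for every likelihood ratio).** *Fix one of the three privacy notions and a pair $(P,Q)$. Suppose that $k\ge(\varepsilon n)^4$ and $R_L(P,Q;\gamma)\ge C\gamma$. Then there are a universe, a prior $Q'$, a set of $k$ queries, and finitely many distributions $P_z$ and datasets $D_z$ of size $n$ such that:*

1. *each $(P_z,Q')$ is a post-processing of $(P,Q)$, and $\|D_z-P_z\|=0$;*
2. *for every private mechanism, there is a $z$ for which its expected error with respect to $P_z$, on input $D_z$, is at least $c\,R_L(P,Q;\gamma)$.*

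*Statement 2 also holds when the input is drawn from $P_z^n$.*

**Remark.** Running Theorem 2 with parameter $\varepsilon/(3\sqrt L)$ gives $(\varepsilon,\delta)$-DP. Up to a constant, its rate has the weight $\sqrt{sL}$ in place of $\varphi_L(s)$, and these agree for $s\ge L$. In general the main terms of the two bounds differ by a factor $O(L^{1/4})$, because $I_1(\tau/a)\le aI_1(\tau)$ for $a\ge1$.

For pure privacy we use a different mechanism, analyzed in Appendix B. Write $\ln_+=\max\{\ln,0\}$.

**Theorem 4 (Pure privacy).** *Given $Q$, the queries and $\ell\ge1$, there is an $\varepsilon$-DP mechanism whose expected error with respect to $D\sim P^n$ is at most $C\sqrt{\gamma\ell}$ whenever*
$$\mathbb E_P\big[(\ln_+ dP/dQ)^2\big]\le\ell^2 .$$
*With different tuning, the expected error is at most $C\sqrt{\gamma\ell}\,\ln^{3/2}(e+1/(\gamma\ell))$ whenever $\mathrm{KL}(P,Q)\le\ell$.*

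For uniform $Q$ and $\ell=\max\{1,\ln|\mathcal X|\}$, the proof applies to every fixed dataset. It therefore contains the worst-case rate of Fitzsimons (2026).

**Remark.** In Theorem 4 it would not suffice for $D$ to have the same query answers as $P$. Take the uniform prior and the $d$ coordinate queries on $\{\pm1\}^d$. Put $b\approx cd/\varepsilon$ records at an unknown point, and add balanced records until $n\approx b\sqrt d$. A product distribution with $\mathrm{KL}=O(1)$ has the same answers. Yet Lemma 7 below forces error $\Omega(b/n)=\Omega((\varepsilon n)^{-1/3})$.

### 5.1 Consequences for optimal divergences and minimax rates

Call a divergence $\Delta$ *attainable* if, for some constant $K$, the following holds for every prior, every $n$ and $\varepsilon$, and every set of $k\ge\varepsilon n$ queries. Some private mechanism has, for all $P$ and $D\sim P^n$, expected error with respect to $P$ at most
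$$K\Big(\sqrt{\gamma\,\Delta(P,Q)}+\gamma+\sqrt{\ln k/n}\Big).$$

**Corollary 5 (The smallest divergence).** *Under concentrated privacy, $Z_1$ is attainable, and every attainable divergence satisfies $\Delta\ge cZ_1/K^2$ at every pair. Under pure privacy, every attainable divergence satisfies $\Delta\ge c\,\mathrm{KL}/K^2$ at every pair.*

**Corollary 6 (Bounded density).** *Let $\ell\ge1$, $\delta\in[0,n^{-2}]$, $L=\ln(1/\delta)$, $k\ge(\varepsilon n)^4$ and $\gamma\le c$. Consider $(\varepsilon,\delta)$-DP estimation of the answers $P(q)$ from $D\sim P^n$, where $dP/dQ\le e^\ell$. In the worst case over priors and queries, the minimax expected error is*
$$\Theta\big(\min\{1,\sqrt{\gamma\,\varphi_L(\ell)}\}\big).$$

Thus allowing $\delta>0$ improves the rate only when $\ln(1/\delta)$ is much smaller than $\ell$. Both corollaries are proved in Appendix C.2.

## 6. Conclusions

For worst-case query sets with $k\ge(\varepsilon n)^4$, the value of a public prior under concentrated privacy is described by $R_1$, up to constants and an additive $O(\gamma)$. The corresponding divergence can be much smaller than $\sqrt{\mathrm{KL}}$. Under pure privacy no such improvement over KL exists, but the square-root rate holds without any dependence on the universe.

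Some gaps remain outside these cases. For approximate privacy and general $P$, our bounds can differ by a factor $\ln^{1/4}(1/\delta)$. For pure privacy under a KL bound alone, we lose a factor $\ln^{3/2}(e+1/(\gamma\ell))$. Our pure mechanism also needs $\ell$ as an input, and we do not know how to run it in polynomial time.

## 7. Proof of Theorem 2: Upper bound for concentrated privacy

**The mechanism.** Let $r(D)$ be the infimum in the theorem. It has sensitivity $2/n$. Draw $\xi$ from the Laplace distribution of scale $2/N$, and set
$$\alpha=\max\{\gamma,\ r(D)+5\gamma+\xi\},\qquad T=\lceil(\alpha/\gamma)^2\rceil,\qquad\lambda=\frac{N}{4\sqrt T}.$$
Define convex functions on $\mathbb R$ by
$$V_T(f)=\alpha T e^{f^2/(4T)},\qquad V_{t-1}(f)=\tfrac12\big(V_t(f+1)+V_t(f-1)\big).$$
Start from the function $F_0=0$ on $\mathcal X$. For $t=1,\dots,T$:

1. Set $w_t=\frac12\big(V_t(F_{t-1}+1)-V_t(F_{t-1}-1)\big)$, and form the signed measure $W_t=(1+w_t)Q$.
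2. Draw a signed query $q_t$ with probability proportional to $\exp(\lambda(D-W_t)(q_t))$.
3. Set $F_t=F_{t-1}+q_t$.

Output the query answers of $\bar W=\frac1T\sum_tW_t$.

**Privacy.** Releasing $\alpha$ is $(\varepsilon^2/2)$-zCDP. Given $\alpha$, each of the $T$ draws is $(\varepsilon/\sqrt T)$-DP, so together they are $(\varepsilon^2/2)$-zCDP.

**The scale.** With probability $1-k^{-2}$ we have $|\xi|\le4\gamma$, and then
$$r(D)+\gamma\le\alpha\le r(D)+9\gamma .$$
Fix such an $\alpha$. There are $P$ and $\tau$ for which $\|D-P\|$, $\gamma\tau$ and $I_1(\tau)$ are all at most $\alpha$. Since $\tau\le\sqrt T$, we also have $I_1(\sqrt T)\le\alpha$. Let $g=dP/dQ-1$.

**The regret.** Convexity and $|q_t|\le1$ give $V_t(F_t)\le V_{t-1}(F_{t-1})+w_tq_t$ pointwise. Let $S$ be a sum of $T$ independent random signs, and let $Y$ be an independent standard Gaussian. Then
$$V_0(0)=\alpha T\,\mathbb Ee^{S^2/(4T)}=\alpha T\,\mathbb Ee^{SY/\sqrt{2T}}\le\alpha T\,\mathbb Ee^{Y^2/4}=\sqrt2\,\alpha T .$$
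Put $M=Q(e^{F_T^2/(4T)})\ge1$. Summing over $t$ and integrating against $Q$ gives
$$\frac1T\sum_tQ(w_tq_t)\ge\alpha M-\sqrt2\,\alpha.\tag{2}$$

By Markov's inequality, $F_T^*(u)\le2\sqrt{T\ln(M/u)}\le2\sqrt{MT\ln(e/u)}$. Also $F_T^*\le T$. The rearrangement inequality therefore gives
$$\frac1TQ(gF_T)\le\frac1T\int_0^1g^*F_T^*\le2\sqrt M\,I_1(\sqrt T)\le2\alpha\sqrt M.\tag{3}$$
Subtracting (2) from (3) and using $2\sqrt M-M\le1$, we obtain
$$\frac1T\sum_t(P-W_t)(q_t)\le(1+\sqrt2)\alpha .$$

**The selection error.** Let $\Gamma_t=\|D-W_t\|-(D-W_t)(q_t)$. A query with gap $\Gamma$ is drawn with probability at most $e^{-\lambda\Gamma}$. Hence $\mathbb E[e^{\lambda\Gamma_t}\mid\text{past}]\le2k$. By Markov's inequality, with probability at least $1-1/(2k)$,
$$\frac1T\sum_t\Gamma_t\le\frac{(T+1)\ln(2k)}{\lambda T}\le16\gamma\sqrt T\le16\sqrt2\,\alpha .$$
On this event,
$$\|D-\bar W\|\le\frac1T\sum_t\|D-W_t\|\le\|D-P\|+(1+\sqrt2)\alpha+16\sqrt2\,\alpha\le27\alpha .$$
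The two failure probabilities sum to at most $1/k$. ∎

## Appendix A. Proof of Theorem 3: Lower bound

Write $\varphi=\varphi_L$ and $R=R_L(P,Q;\gamma)$, and set
$$\tau=\frac{R}{2\gamma},\qquad c_0=2^{-16},\qquad d_0=c_0^{-2}.$$
Since $C\gamma\le R\le2$, we have $C/2\le\tau\le N\le n$. By taking $C$ large, we may therefore assume that $\tau$, $N$, $n$ and $k$ exceed any fixed constant.

We first show that a small group of records hides its marginals. We then fit many such groups inside $(P,Q)$ and choose queries whose accurate answers would reveal those marginals.

### A.1 One group

**Lemma 7.** *Let $n$ be sufficiently large, $d\ge d_0$, and $1\le b\le\min\{n,c_0\varphi(d)/\varepsilon\}$. One can write $b=t_1+\dots+t_s$ with $s\le\varepsilon b+1$ positive integer block sizes so that the following holds.*

*Draw $\beta$ uniformly from $[-1,1]^d$. Given $\beta$, draw independent labels $z_1,\dots,z_s\in\{\pm1\}^d$ from the product distribution with mean $\beta$, and put $v=\sum_rt_rz_r/b$. Generate a dataset from the labels. Suppose that, when one label $z_r$ is changed, the two datasets can be coupled so that their Hamming distance $H$ is either at most $t_r$ or stochastically dominated by $\mathrm{Bin}(n,t_r/n)$. Then every private estimator $A\in[-1,1]^d$ satisfies*
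$$\mathbb E\|A-v\|_1\ge d/6 .$$

**Proof.** Let $Y_r=\langle A,z_r-\beta\rangle$. For a coordinate $l$, put $f(x)=\mathbb E[A_l\mid\beta_l=x]$. Differentiating the law of the labels gives
$$(1-x^2)f'(x)=\mathbb E\Big[A_l\sum_r(z_{rl}-x)\,\Big|\,\beta_l=x\Big].$$
Integrating by parts and using $\mathbb E[\beta_lv_l]=1/3$, we get
$$\mathbb E\Big[A_l\sum_r(z_{rl}-\beta_l)\Big]=2\,\mathbb E[\beta_lA_l]\ge\tfrac23-2\,\mathbb E|A_l-v_l| .$$
It is thus enough to prove $\sum_r\mathbb EY_r\le d/3$.

Let $A'$ be the output when $z_r$ is replaced by a copy that is independent given $\beta$. Let $Y_r'=\langle A',z_r-\beta\rangle$. Hoeffding's lemma gives $\mathbb Ee^{\lambda Y'_r}\le e^{\lambda^2d/2}$ for all $\lambda$.

*Concentrated and pure privacy.* Take $s=1$. We have $\mathbb EH\le b$ and $\mathbb EH^2\le2b^2$. Condition on $\beta$ and both versions of the label. By group privacy and joint convexity, the KL divergence between the laws of $A$ and $A'$ is at most $2\varepsilon^2b^2$ under zCDP and at most $\varepsilon b$ under pure DP. In each case this is at most $d/18$. The Donsker–Varadhan inequality gives
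$$\mathbb EY_1\le\inf_{\lambda>0}\Big\{\frac{d}{18\lambda}+\frac{\lambda d}{2}\Big\}=\frac d3 .$$

*Approximate privacy.* Let $\Lambda=\min\{L,d/16\}$, which is at least $1200$ for large $n$. Set
$$s=\lceil1200\,\varepsilon b/\Lambda\rceil\le\lceil\varepsilon b\rceil,\qquad h=\Lambda/(4\varepsilon),$$
and make the blocks as equal as possible. Then $t_r\le h/150$, so $\Pr(H>h)\le(e/150)^h\le e^{-\Lambda}$. Group privacy gives, for $y>0$,
$$\Pr(Y_r>y)\le e^{\Lambda/4-y^2/(2d)}+\delta',\qquad\delta'=e^{-\Lambda}+\min\{h,n\}\,n^{-3/2}.$$
Here we used $e^{\Lambda/4}\delta\le\delta^{3/4}\le n^{-3/2}$. Since $Y_r\le2d$, integrating the tail yields
$$\mathbb EY_r\le\sqrt{d\Lambda/2}+\sqrt{\pi d/2}+2d\delta'\le\sqrt{d\Lambda}+2d\delta' .$$

From $\varphi(d)\le4\sqrt{d\Lambda}$ and $d/\Lambda\ge16$ we get $s\le\lceil\frac18\sqrt{d/\Lambda}\rceil\le\frac14\sqrt{d/\Lambda}$. Hence $s\sqrt{d\Lambda}\le d/4$.

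It remains to bound $s\delta'$. If $\Lambda=d/16$ then $s=1$, and if $\Lambda=L$ then $se^{-\Lambda}\le1/n$. Also $s\min\{h,n\}\le600n$, because either $s=1$ or $s\le2400\,\varepsilon b/\Lambda$. Thus $s\delta'\le1/24$ for large $n$, and $\sum_r\mathbb EY_r\le d/4+d/12=d/3$. ∎

### A.2 Splitting the likelihood ratio into groups

Let $\omega(u)=\min\{1,\varphi(\ln(e/u))/\tau\}$. By the definition of $R$,
$$\int_0^1g^*\omega\ge R-\gamma\tau=\gamma\tau .$$
The map $f\mapsto\int f^*\omega$ is subadditive (Appendix C.1). So there is a sign $\zeta\in\{\pm1\}$ with $\int G_+\omega\ge\gamma\tau/2$, where $G$ is the non-increasing function on $(0,1)$ with the law of $\zeta g$, and $G_+=\max\{G,0\}$.

Let $d_j=2^jd_0$, and let $J$ be the least index with $d_J\ge\tau^2$. Then $d_J\le2N^2$ and $J+1\le\ln k$. Put $u_j=4^{-d_j}$ for $0\le j\le J$ and $u_{J+1}=0$. Define
$$B_j=(u_{j+1},u_j]\cap\{G>0\},\qquad p_j=\int_{B_j}G .$$

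On $B_j$ we have $\omega\le4\min\{1,\varphi(d_j)/\tau\}$. For $j<J$ this follows from $\ln(e/u)\le4d_j$, and for $j=J$ from $\varphi(d_J)\ge\tau$. Since $G_+\omega$ is non-increasing, the interval $(0,u_0]$ carries at least a $u_0$ fraction of its integral. With $c_1=u_0/8$, we conclude that
$$\sum_jp_j\min\{\tau,\varphi(d_j)\}\ge c_1\gamma\tau^2.\tag{4}$$

Now set
$$b_j=\big\lfloor c_0\min\{c_1\tau,\varphi(d_j)\}/\varepsilon\big\rfloor,\qquad\mu_j=b_j/n,\qquad\mu=c_0c_1\tau/N .$$
For large $\tau$ we have $c_0\min\{c_1\tau,\varphi(d_j)\}\ge1$. The floor therefore loses at most a factor of $2$, and $1/(2N)\le\mu_j\le\mu$.

At level $j$, create $\lfloor p_j/\mu_j\rfloor$ *groups*, each of size $b_j$, mass $\mu_j$ and dimension $d_j$. Write $m_i$ and $d(i)$ for the mass and dimension of group $i$. Since $\sum_im_i\le\int G_+\le1$, there are at most $2N$ groups. Split each group into blocks by Lemma 7. This gives at most $3N$ blocks in total.

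By (4), $\sum_jp_j\mu_j\ge\mu^2\ln k/(2c_0)$. Hence
$$\sigma^2:=\sum_im_i^2\ge\sum_j(p_j\mu_j-\mu_j^2)\ge\Big(\frac1{2c_0}-1\Big)\mu^2\ln k\ge36\mu^2\ln k.\tag{5}$$

### A.3 The hard instances

The new universe consists of a point $\perp$ and one cube $\{i\}\times\{\pm1\}^{d(i)}$ for each group $i$. Let $z$ assign to every block a label in its group's cube. Let $\nu_i$ be the distribution of the labels of group $i$, weighted by block size, and let $v_i$ be its mean.

We construct $(P_z,Q')$ from $(P,Q)$ in two steps. First, order the points $x$ by decreasing $\zeta g(x)$ and give them consecutive subintervals of $(0,1)$ of lengths $Q(x)$. Send each $x$ to a uniform point of its interval. This maps $Q$ to Lebesgue measure and $P$ to the density $1+\zeta G$.

Let $\bar G_j>0$ be the average of $G$ on $B_j$, for each level that has groups. Let $\bar G$ be its average on $(1/2,1)$. We have $\bar G\le0$, because $G$ is non-increasing with mean zero. Put $a_j=\mu_j/(\bar G_j-\bar G)$. In the second step, for each group $i$ of level $j$ and each $x$ in its cube:

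- send a point of $B_j$ to $(i,x)$ with probability $a_j\nu_i(x)/|B_j|$;
- send a point of $(1/2,1)$ to $(i,x)$ with probability $2a_j(1-\nu_i(x))$.

All remaining probability goes to $\perp$. This is a valid kernel, since
$$\lfloor p_j/\mu_j\rfloor a_j\le p_j/\bar G_j=|B_j|\le4^{-d_j}\qquad\text{and}\qquad\sum_j2^{d_j}4^{-d_j}\le\tfrac12 .$$
The resulting distributions are
$$Q'(i,x)=a_j,\qquad P_z(i,x)=a_j(1+\zeta\bar G)+\zeta m_i\nu_i(x).\tag{6}$$
In particular, $Q'$ does not depend on $z$.

The dataset $D_z$ has $nm_i\nu_i(x)$ records at each point $(i,\zeta x)$, and its other records at $\perp$.

Changing the label of a block of size $t$ changes at most $t$ records of $D_z$. By (6), it also changes $P_z$ by at most $t/n$ in total variation. Both kinds of input therefore satisfy the coupling hypothesis of Lemma 7.

### A.4 The queries and reconstruction

For a sign vector $\xi$ indexed by groups and for $1\le l\le d_J$, define
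$$q_{\xi,l}(i,x)=\zeta\,\xi_i\,x_l,\qquad q_{\xi,l}(\perp)=0 .$$
The index $l$ is read modulo $d(i)$, which divides $d_J$. These queries sum to zero on each cube, so
$$P_z(q_{\xi,l})=D_z(q_{\xi,l})=\sum_i\xi_im_iv_{il}.$$
This proves statement 1.

Call any possible value of $(v_{il})_i$ a *column*. There are at most $2^{3N}$ columns. Call two columns $y,y'$ *far* if the vector $e_i=m_i(y_i-y_i')$ has $\|e\|_2\ge\sigma/12$.

Fix a far pair and let $\lambda=\sqrt{\ln k}/(4\|e\|_2)$. By (5), $\lambda|e_i|\le1$ for all $i$. For a uniformly random $\xi$, put $X=e^{\lambda\langle\xi,e\rangle}$. The inequality $\ln\cosh x\ge x^2/3$ on $[-1,1]$ gives $\mathbb EX\ge k^{1/48}$, and Hoeffding's lemma gives $\mathbb EX^2\le k^{1/8}$. By the Paley–Zygmund inequality, $X\ge k^{1/48}/2$ with probability at least $k^{-1/8}/4$. For large $k$, this event implies
$$\langle\xi,e\rangle\ge\frac{\|e\|_2\sqrt{\ln k}}{24}\ge\frac{\sigma\sqrt{\ln k}}{288}.\tag{7}$$

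Draw $\lfloor k/d_J\rfloor$ independent sign vectors. The probability that some far pair satisfies (7) for none of them is at most
$$2^{6N}\exp\Big(-\tfrac14\lfloor k/(2N^2)\rfloor\,k^{-1/8}\Big),$$
which is less than $1$ because $k\ge N^4$ and $N$ is large. Fix sign vectors that work for all far pairs. Use the corresponding queries $q_{\xi,l}$, padded with zero queries to a total of $k$.

Now draw the labels of the groups independently, as in Lemma 7, and run any private mechanism. For each $l$, let $(\hat v_{il})_i$ be a column that fits the answers to the queries $q_{\xi,l}$ best in maximum norm. Let $\mathcal E$ be the event that the mechanism's error is at least $\sigma\sqrt{\ln k}/576$.

Outside $\mathcal E$, (7) shows that no fitted column is far from the true one. By Cauchy–Schwarz, we then have
$$U:=\frac1{d_J}\sum_l\sum_i\frac{m_i^2}{\sigma^2}\,|\hat v_{il}-v_{il}|\le\frac1{12}.$$
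On $\mathcal E$ we still have $U\le2$.

On the other hand, apply Lemma 7 to each group $i$, conditionally on the labels of the other groups. As the estimator, average $\hat v_{il}$ over each residue class of $l$ modulo $d(i)$. By convexity, the lemma gives $\mathbb EU\ge1/6$. Hence $\Pr(\mathcal E)\ge1/24$.

Finally, (5) gives $\sigma\sqrt{\ln k}\ge6\mu\ln k=3c_0c_1R$. The expected error is thus at least $cR$ on average over $z$, and so for some $z$. ∎

## Appendix B. Proof of Theorem 4: Upper bound for pure privacy

The mechanism works in rounds. It keeps a public weight function $m:\mathcal X\to[0,1]$, and $\nu=mD$ is the part of the data that has not yet been released. Write $|\nu|=\nu(1)$.

### B.1 One round

A round has parameters $H\ge1$, $\eta>0$ and $\varepsilon'>0$. Define a smooth clipping function $\psi$ by $\psi(0)=0$ and the following rule for its derivative: $\psi'$ equals $1$ on $[-16H,H]$, vanishes outside $[-16H-1,H+1]$, and is linear in between. Then $\psi'$ is $1$-Lipschitz, $\psi\le2H$, and the range of $\psi$ has length at most $18H$.

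For a vector $\theta$ of nonnegative integers indexed by the signed queries, define
$$F_\theta=\eta\sum_q\theta_qq,\qquad G_\theta=F_\theta-\ln Q(e^{F_\theta}),\qquad W_\theta=e^{G_\theta}Q,\qquad S(\theta)=\nu(\psi(G_\theta)).$$
Let $\pi(\theta)=(4k)^{-\sum_q\theta_q}$. These weights sum to $(1-1/(4k))^{-2k}\le2$. The round has three steps.

1. Draw $\theta$ with probability $p(\theta)\propto\pi(\theta)e^{\lambda S(\theta)}$, where $\lambda=\varepsilon'n/(36H)$.
2. Release $\hat c$, equal to $\nu(\psi'(G_\theta))$ plus Laplace noise of scale $1/(\varepsilon'n)$.
3. Output $\hat c\,W_\theta$, and replace $m$ by $m(1-\psi'(G_\theta))$. Call the new remainder $\nu^+$.

The score $S$ has sensitivity $18H/n$, so the round is $2\varepsilon'$-DP.

**Lemma 8.** *For every $D$ and $m$,*
$$\mathbb E\|\nu-\nu^+-\hat c\,W_\theta\|\le\frac{4\ln k}{\lambda\eta}+\frac52\eta|\nu|+\frac1{\varepsilon'n},\tag{8}$$
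$$\mathbb E|\nu^+|\le\frac{|\nu|}8+\frac2{\varepsilon'n}+\mathbb E\,D(G_\theta>H).\tag{9}$$

**Proof.** Fix a signed query $q$. Let $\theta'$ be $\theta$ with its coordinate $q$ increased by one. Then
$$G_{\theta'}-G_\theta=\eta q-\ln W_\theta(e^{\eta q}).$$
This difference is at most $2\eta$ in absolute value. By Hoeffding's lemma, it is at least $\eta(q-W_\theta(q))-\eta^2/2$. Since $\psi'$ is $1$-Lipschitz with values in $[0,1]$, we get
$$S(\theta')-S(\theta)\ge\eta\,E_q(\theta)-\tfrac52\eta^2|\nu|,$$
where
$$E_q(\theta)=\nu(\psi'(G_\theta)q)-\nu(\psi'(G_\theta))\,W_\theta(q).$$

The map $\theta\mapsto\theta'$ is injective, so
$$1\ge\sum_\theta p(\theta')=\frac1{4k}\,\mathbb Ee^{\lambda(S(\theta')-S(\theta))}.$$
Hence $\mathbb Ee^{\lambda\eta E_q}\le4k\,e^{5\lambda\eta^2|\nu|/2}$. Summing over the $2k$ signed queries and applying Jensen's inequality gives
$$\mathbb E\max_qE_q\le\frac{\ln(8k^2)}{\lambda\eta}+\frac52\eta|\nu| .$$
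Now $\nu-\nu^+=\psi'(G_\theta)\nu$ and $\ln(8k^2)\le4\ln k$. Adding the Laplace error proves (8).

For (9), note that $S(0)=0$ and $\pi(0)=1$, so the normalizing constant of $p$ is at least $1$. It follows that $\mathbb Ee^{-\lambda S}\le2$, and thus $\mathbb ES\ge-(\ln2)/\lambda$. We also have
$$S\le2H|\nu|-16H\,\nu(G_\theta<-16H).$$
Together these give $\mathbb E\,\nu(G_\theta<-16H)\le|\nu|/8+2/(\varepsilon'n)$. Finally, $|\nu^+|\le\nu(G_\theta<-16H)+D(G_\theta>H)$. ∎

### B.2 Combining the rounds

If $\gamma\ell>1$, output zero answers. Otherwise, let $J$ be the least positive integer with $4^{-J}\le\sqrt{\gamma\ell}$. Start from $m=1$, run $J$ rounds, and output the sum of their outputs. In round $i$, use the parameters
$$\begin{aligned}&H_i=2^i\ell,\quad\varepsilon_i=\varepsilon/(4i^2)&&\text{under the second-moment assumption},\\ &H_i=4^i\ell,\quad\varepsilon_i=\varepsilon/(2J)&&\text{under the KL assumption}.\end{aligned}$$
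In both cases take $\eta_i=\sqrt{4^i\ln k/\lambda_i}$, where $\lambda_i=\varepsilon_in/(36H_i)$. The mechanism is $\varepsilon$-DP because $\sum_i2\varepsilon_i\le\varepsilon$. Since $4^J\le4\sqrt N$, we also have
$$\sum_{i\le J}\frac1{\varepsilon_in}\le\frac{4J^3}{N}\le C4^{-J}.\tag{10}$$

**The records clipped from above.** Let $A_i=\{G_\theta>H_i\}$ in round $i$. Since $Q(e^{G_\theta})=1$, we have $Q(A_i)\le e^{-H_i}$. Therefore
$$P(A_i)\le P\Big(\ln\frac{dP}{dQ}>\frac{H_i}2\Big)+e^{-H_i/2}\le8\cdot4^{-i}.$$
The last step is Markov's inequality. In the KL case it uses $\mathbb E_P\ln_+(dP/dQ)\le\mathrm{KL}+1\le2\ell$.

The set $A_i$ is an $\varepsilon$-DP function of $D$. Fix a record, and let $A_i'$ be the set obtained when that record is replaced by an independent copy. The probability that the original record lies in $A_i$ is at most $e^\varepsilon$ times the probability that it lies in $A'_i$, and it is independent of $A_i'$. Hence
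$$\mathbb E\,D(A_i)\le8e\cdot4^{-i}.$$
This is the only place where we use $D\sim P^n$. For uniform $Q$ and $\ell\ge\ln|\mathcal X|$, the set $A_i$ is empty.

**The total error.** Let $\nu_i$ be the remainder before round $i$. By (9) and (10),
$$\mathbb E|\nu_{i+1}|\le\tfrac18\,\mathbb E|\nu_i|+C4^{-i}.$$
By induction, $\mathbb E|\nu_i|\le C4^{-i}$ for all $i\le J+1$, with a larger constant $C$. Since $D=\nu_{J+1}+\sum_i(\nu_i-\nu_{i+1})$, (8) and (10) bound the expected error by
$$C4^{-J}+C\sum_{i=1}^J\sqrt{\frac{4^{-i}H_i\ln k}{\varepsilon_in}} .$$
Under the second-moment assumption, the $i$-th summand is $2i\,2^{-i/2}\sqrt{\gamma\ell}$, so the sum is $O(\sqrt{\gamma\ell})$. Under the KL assumption, each summand is $\sqrt{2J\gamma\ell}$, and $J=O(\ln(e+1/(\gamma\ell)))$. ∎

## Appendix C. Other omitted proofs

### C.1 Proof of Proposition 1

**Part 1.** For $v\in(0,1]$,
$$\int_0^vf^*=\min_{a\ge0}\big\{av+Q((|f|-a)_+)\big\}.$$
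The right side is subadditive in $f$. By Jensen's inequality, it does not increase when $f$ is replaced by a conditional expectation. Every non-increasing weight $\omega\ge0$ is a mixture of indicators of intervals $(0,v)$, so $\int f^*\omega$ has both properties too. Post-processing replaces $g$ by a conditional expectation under $Q$, which proves the claim.

**Part 2.** We have $I_L(\tau)\le\min\{2\,\mathrm{TV},Z_L/\tau\}$, which gives the upper bounds. Next, $I_L(\tau)$ is non-increasing and $\tau I_L(\tau)$ increases to $Z_L$. So, for every fixed $\tau_0$,
$$R_L\ge\min\big\{I_L(\tau_0),\ 2\sqrt{\gamma\,\tau_0I_L(\tau_0)}\big\}.$$
Let $\gamma\to0$ and then $\tau_0\to\infty$.

**Part 3.** Realize $Q$ as Lebesgue measure on $(0,1)$, with $|g|=g^*$, and let $s(u)=\ln(e/u)$. By Cauchy–Schwarz,
$$Z_1^2\le Q\Big(\frac{g^2}{g+3}\Big)\,\big(P(s)+2Q(s)\big).$$
The first factor is at most $2\,\mathrm{TV}$. It is also at most $\frac23\mathrm{KL}$, by the inequality $(1+g)\ln(1+g)-g\ge\frac{3g^2}{2(g+3)}$. In the second factor, $Q(s)=2$, and the Donsker–Varadhan inequality gives
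$$P(s)\le2\,\mathrm{KL}+2\ln Q(e^{s/2})\le2\,\mathrm{KL}+3 .$$
This proves the bound on $Z_1$.

For $Z_\infty$, use $(1+g)\ln(1+g)-g\le|g|\max\{1,\ln(1+|g|)\}$. Since $g^*(u)\le2/u$, the maximum is at most $2\ln(e/u)$. Hence $\mathrm{KL}\le2Z_\infty$. ∎

### C.2 Proofs of Corollaries 5 and 6

**Corollary 5.** Theorem 2 and Proposition 1 show that $Z_1$ is attainable. The failure event adds at most $2/k\le2\gamma$ to the expected error.

Conversely, let $\Delta$ be attainable, and fix $P\ne Q$ and $L\in\{1,\infty\}$. Let $\varepsilon\to0$ and $N\to\infty$ with $k=\lceil N^4\rceil$. Then $\gamma\to0$ and $R_L\sim2\sqrt{\gamma Z_L}$, so Theorem 3 eventually applies. Since $\Delta(P_z,Q')\le\Delta(P,Q)$, it gives
$$cR_L\le K\Big(\sqrt{\gamma\,\Delta(P,Q)}+\gamma+\sqrt{\varepsilon\gamma}\Big).$$
Divide by $\sqrt\gamma$ and pass to the limit. For pure privacy, also use $Z_\infty\ge\mathrm{KL}/2$. ∎

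**Corollary 6.** For the upper bound we may assume $\gamma\varphi_L(\ell)\le1$. The sampling error is $O(\sqrt\gamma)$. If $L\ge\ell$, apply Theorem 4. If $L<\ell$, apply Theorem 2 with parameter $\varepsilon/(3\sqrt L)$. Since $Z_1=O(\sqrt\ell)$, the expected error with respect to $D$ is
$$O\Big(\sqrt{\gamma\sqrt{L\ell}}+\gamma\sqrt L\Big)=O\big(\sqrt{\gamma\varphi_L(\ell)}\big).$$

For the lower bound, take $P=Q(\cdot\mid A)$ with $Q(A)=e^{-\ell}$. Then $I_L(\tau)\ge\frac12\min\{1,\varphi_L(\ell)/\tau\}$, so
$$R_L\ge\tfrac12\min\big\{1,\sqrt{\gamma\varphi_L(\ell)}\big\}.$$
This exceeds $C\gamma$ when $\gamma$ is small. Post-processing preserves the bound $e^\ell$ on the density, so the hard instances of Theorem 3 lie in the class. ∎
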